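# Planning with Deterministic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An expectation model summarizes a stochastic transition by one short vector, and it gives exact backups when the value function is linear. It has been unclear whether any such vector can serve non-linear value functions, or whether these force a planner to use samples or distributions. This paper determines, up to polynomial factors, how large a deterministic model must be for an arbitrary class of value functions. We 1) construct, for any $M$ value functions on $N$ states, a continuous deterministic model with $O(\varepsilon^{-4}\log M\log^2N)$ outputs that gives every backup to within $\varepsilon$ in every environment, 2) show that a compact model can be obtained by minimizing a convex loss exactly when the class is *locally linear*, 3) show that every such model can be replaced by a cascade of expectation models, and 4) separate expectation, convex and continuous models exponentially. For small ReLU networks, a deterministic model of polynomial size exists, but every model defined by a convex loss has exponential size.

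## 1 Introduction

A model-based agent must decide what its model reports about the next state. A distribution can be enormous, and a sample is random. Wan et al. [2019] argued for a third option, the expected next feature vector, which is both small and deterministic. They showed that it loses nothing when the value function is linear in the features, and suggested that linearity is also necessary. Kudashkina et al. [2021] carried the approach to control and listed non-linear value functions as future work. The underlying question is whether linearity is the price of a small deterministic model.

We show that it is not. For every class of value functions there is a deterministic model, continuous in the next-state distribution and tolerant of prediction errors, whose size is governed by the fat-shattering dimension of the class. The same quantity governs the number of samples a sample model needs. A form of linearity returns when the model must be learned by convex regression. The class must then be approximately linear under each distribution separately, with features that may depend on the distribution. We prove that this condition is necessary and sufficient, and that it can require exponentially fewer features than linearity.

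We judge a model by its backups, as in value-aware model learning [Farahmand et al., 2017] and value equivalence [Grimm et al., 2020]. Rakhsha et al. [2024] correct a distribution model using feature expectations, with guarantees stated through linear approximation of the value function. Our necessary condition for convex losses adapts lower bounds from the theory of surrogate losses [Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021]. To our knowledge, the universal construction (Theorem 5.1) and the converse for convex losses (Theorem 6.2) are new. The results concern the size of a model's output, and we make no claim of computational efficiency.

## 2 Problem Setting

Consider finite Markov decision processes on a state set $\mathcal S$ of size $N\ge2$, with discount factor $\gamma$. If states are vectors of $n$ binary features, then $\ln N\le n$. Let $\Delta$ be the set of distributions on $\mathcal S$, and write $\langle p,f\rangle=\sum_sp(s)f(s)$, also for vector-valued $f$. Unmarked norms are Euclidean.

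The agent uses value functions from a class $\mathcal V\subseteq[0,1]^{\mathcal S}$. The backup of $v$ at a state-action pair with next-state distribution $p$ is $r+\gamma\langle p,v\rangle$. The expected reward $r$ takes one output, which we leave out of all counts. Two distributions give similar backups when they are close in
$$\|p-p'\|_{\mathcal V}\doteq\sup_{v\in\mathcal V}|\langle p-p',v\rangle|.$$

## 3 Deterministic Models

A deterministic model of size $m$ associates with each $p\in\Delta$ one or more target outputs $\mathbf u\in\mathbb R^m$, and has a backup function $\psi(\mathbf u,v)$. Both are fixed before the environment is known. What the agent learns is the map from state-action pairs to outputs. The model is **$\varepsilon$-accurate** if
$$|\psi(\mathbf u,v)-\langle p,v\rangle|\le\varepsilon$$
for every $p$, every target $\mathbf u$ of $p$, and every $v\in\mathcal V$. Throughout, $0<\varepsilon\le1/2$.

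Without a further condition, the digits of one real number could encode all of $p$. We study three conditions.

An **expectation model** has target $\langle p,\mathbf x\rangle$ for a feature map $\mathbf x:\mathcal S\to\mathbb R^m$.

A **convex model** has a loss $L(\mathbf u,s')$ that is convex in $\mathbf u$ on an open convex set. Its targets are the minimizers of $\langle p,L(\mathbf u,\cdot)\rangle$, which must exist. Means, quantiles and expectiles are examples.

A **continuous model** has a single target $\Gamma(p)$ that is continuous in $p$. This is what a continuous predictor, such as a neural network, needs in order to be accurate whenever the transition distribution varies continuously with its input. A fixed-length list of representative states does not qualify, since it jumps as $p$ moves.

## 4 Expectation Models and Approximate Linearity

Call $f$ *affine in* $\mathbf x$ if $f(s)=c+\mathbf w^\top\mathbf x(s)$. Let $\mathrm{lin}_\varepsilon(\mathcal V)$ be the least $m$ for which some $\mathbf x:\mathcal S\to\mathbb R^m$ has every $v\in\mathcal V$ uniformly within $\varepsilon$ of an affine function. A standard duality argument confirms the suggestion of Wan et al., even when $\psi$ is non-linear.

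**Proposition 4.1.** *The smallest $\varepsilon$-accurate expectation model has size $\mathrm{lin}_\varepsilon(\mathcal V)$.*

## 5 Continuous Models

### 5.1 Why Linearity is Not Needed

Our first main result holds for every class. Its output can be decoded into a full distribution, so $\psi(\mathbf u,v)=\langle\hat p(\mathbf u),v\rangle$.

**Theorem 5.1 (Universal Deterministic Model).** *If $\mathcal V$ has $M$ elements, then there are continuous maps $\Gamma:\Delta\to\mathbb R^m$ and $\hat p:\mathbb R^m\to\Delta$, with*
$$m=O\!\left(\varepsilon^{-4}\ln(2M)\ln^2N\right),$$
*such that for all $p,p'\in\Delta$ and $\mathbf u\in\mathbb R^m$:*

1. $\|\hat p(\mathbf u)-p\|_{\mathcal V}\le\varepsilon+4\|\mathbf u-\Gamma(p)\|$,
2. $\|\Gamma(p)-\Gamma(p')\|^2\le\dfrac{2\ln N}{\varepsilon}\,\|p-p'\|_{\mathcal V}$.

An infinite class is handled through a finite net in the maximum norm. A net of radius $\rho$ adds at most $2\rho$ to the error.

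One such model serves every reward function whose optimal value function lies in $\mathcal V$. With exact outputs, the largest difference $e$ between the optimal action values of the decoded and true environments satisfies $e\le\gamma\varepsilon+\gamma e$. Hence $e\le\gamma\varepsilon/(1-\gamma)$.

The construction first replaces $p$ by a simpler distribution. Put
$$\beta=\frac{2\ln N}{\varepsilon},\qquad\mathcal F=\beta\operatorname{conv}(\mathcal V\cup-\mathcal V),\qquad q_f(s)=\frac{e^{f(s)}}{\sum_{s'}e^{f(s')}}.\tag{1}$$
Let $q(p)$ be the maximum-likelihood fit to $p$ among the $q_f$ with $f\in\mathcal F$. This is a regularized maximum-entropy estimate [Dudík et al., 2007]. The output is
$$\Gamma(p)=\Phi\bigl(\sqrt{q(p)}\bigr),$$
where $\Phi$ is a non-linear dimension reduction.

We take $\Phi$ from Cohen et al. [2022], who combined the Johnson–Lindenstrauss lemma with Kirszbraun's theorem to compress subsets of a Hilbert space that have small covers. Their argument does not apply directly, because $\|\cdot\|_{\mathcal V}$ is not Euclidean. The new step is that $p\mapsto\sqrt{q(p)}$ moves the problem into a Hilbert space. This map is continuous, it nearly preserves every backup, and its image has a small cover.

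The resulting size is close to optimal for every class. Recall that $\mathrm{fat}_\alpha(\mathcal V)$ is the largest $d$ for which there are states $s_1,\dots,s_d$ and levels $c_i$ with this property: for every sign pattern $\sigma$, some $v\in\mathcal V$ has $\sigma_i(v(s_i)-c_i)\ge\alpha$ for all $i$.

**Proposition 5.1.** *The size $m$ of the smallest $\varepsilon$-accurate continuous model satisfies*
$$\mathrm{fat}_{2\varepsilon}(\mathcal V)-1\le m\le O\!\left((1+\mathrm{fat}_{\varepsilon/16}(\mathcal V))\,\varepsilon^{-4}\ln^4(N/\varepsilon)\right).$$

The fat-shattering dimension also determines how many samples make all backups accurate at once [Alon et al., 1997]. Up to a change of scale and factors polynomial in $\ln N$ and $1/\varepsilon$, deterministic models are therefore as compact as sample models.

### 5.2 Learning from Single Transitions

An agent observes one next state at a time and never sees $p$. At a polynomial cost in size, the model can be trained with a loss on single transitions.

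Let $\beta$ and $q(\cdot)$ be as above, and let $(\Gamma',\hat p')$ be the model of Theorem 5.1 at the finer accuracy $\varepsilon^2/\beta$. Define $q_{\mathbf u}=q(\hat p'(\mathbf u))$ and $L(\mathbf u,s')=-\ln q_{\mathbf u}(s')$.

**Proposition 5.2.** *The loss $L$ is continuous and lies in $[0,2\beta+\ln N]$. For all $p$ and $\mathbf u$,*
$$\|q_{\mathbf u}-p\|_{\mathcal V}\le\frac\varepsilon2+\sqrt{\langle p,L(\mathbf u,\cdot)-L(\Gamma'(p),\cdot)\rangle+2\varepsilon^2}.$$

Suppose a predictor's expected loss on the data distribution is within $\xi$ of the loss of the continuous target $\Gamma'$. By Jensen's inequality, its mean backup error is at most $\varepsilon/2+\sqrt{\xi+2\varepsilon^2}$. This loss need not be convex, so we next ask what convexity costs.

## 6 Convex Models and Local Linearity

Define the **local dimension** $\mathrm{loc}_\varepsilon(\mathcal V)$ as the least $m$ with the following property. For every $q\in\Delta$ there is a feature map $\mathbf x_q:\mathcal S\to\mathbb R^m$ such that each $v\in\mathcal V$ has bounds $f^-,f^+$, affine in $\mathbf x_q$, with
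$$f^-\le v\le f^+\ \text{ on all of }\mathcal S,\qquad\langle q,f^+-f^-\rangle\le2\varepsilon.\tag{2}$$
Such pairs are known in pseudorandomness as sandwiching functions [Bazzi, 2009]. Clearly $\mathrm{loc}_\varepsilon\le\mathrm{lin}_\varepsilon$. We call a class *locally linear* when its local dimension is small.

The lower bound covers more than convex losses. An **equilibrium model** specifies a non-empty set $G(\mathbf u,s')\subseteq\mathbb R^m$ of allowed updates. Its targets for $p$ are the $\mathbf u$ at which some choice $\mathbf g(s')\in G(\mathbf u,s')$ has $\langle p,\mathbf g\rangle=0$. This includes stationary points of smooth losses and fixed points of semi-gradient rules. It also includes convex models, with $G$ the negative subdifferential.

**Proposition 6.1.** *Every $\varepsilon$-accurate equilibrium model has size at least $\mathrm{loc}_\varepsilon(\mathcal V)$.*

The converse is harder, because the right features depend on the unknown distribution. We first find them with a **cascade**: a sequence of expectation models in which each stage's features may depend on the outputs of earlier stages. Each stage is an ordinary regression with bounded targets.

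Put $k=\mathrm{loc}_\varepsilon(\mathcal V)+1$, fix $\delta\in(0,1)$, and let $R=2k/\delta$. Let $F_q$ be the space of functions affine in $\mathbf x_q$. For $q$ of full support, Lemma A in the supplement provides a set $K$ with $q(K)\ge1-\delta$ and $k$ bounded features spanning the functions $f1_K$, $f\in F_q$. Algorithm 1 uses these features either to confirm its current guess or to improve it. The multiplicative update follows Hardt and Rothblum [2010] and Feldman [2017].

---

**Algorithm 1** Cascade of Expectation Models (at one state-action pair)

**Input:** $\mathcal V,\varepsilon,\delta$  
**Output:** a backup for every $v\in\mathcal V$

1. Set $q$ to the uniform distribution.
2. Obtain $K$ and $x_1,\dots,x_k$ from Lemma A, applied to $q$ and $F_q$. Put $x_0=1-1_K$.
3. Predict the next-state expectations of $x_0,\dots,x_k$.
4. For each $f\in F_q$ with $f\ge0$ and $\langle q,f\rangle\le2$, put $h=f1_K+x_0$ and predict its expectation by linearity.
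5. If one of these predictions exceeds $\langle q,h\rangle+2\delta$, set $q\propto q\exp(\delta h/(6R))$ and return to step 2.
6. Otherwise return $\langle q,f^++f^-\rangle/2$ for each $v$, with $f^\pm$ from (2).

---

**Theorem 6.1 (Cascades).** *If every prediction in step 3 has error at most $\tau=\delta^2/(3k^2)$, then Algorithm 1 is $(\varepsilon+4\delta)$-accurate. It uses $O(k^2\delta^{-3}\ln N)$ features in total, all with values in $[-1,1]$.*

The cascade makes discontinuous choices, so it does not yet give a convex loss. We remove the discontinuities by applying Theorem 5.1 to the class of all features the cascade might use. The stages can then be merged into one loss with rapidly decreasing weights, a scalar counterpart of the lexicographic scores of Fissler and Hoga [2024].

**Theorem 6.2 (Convex Models).** *There is an $(\varepsilon+4\delta)$-accurate convex model whose size is polynomial in $\mathrm{loc}_\varepsilon(\mathcal V)$, $\ln N$ and $1/\delta$. Its loss is a strictly convex polynomial on an open cube.*

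Thus local dimension, equilibrium models, cascades and convex models are polynomially equivalent, up to an additive loss in accuracy. Even an update rule that never converges can be replaced by convex regression, provided its equilibria exist and are accurate.

## 7 Examples

Two examples show that the three kinds of model differ exponentially. The table gives sizes at accuracy $1/4$.

| Model | Size governed by | Half-planes on $N$ states | ReLU networks on $n$ bits |
|---|---|---|---|
| Expectation | $\mathrm{lin}$ | $N^{\Omega(1)}$ in the worst case | $2^{\Omega(n)}$ |
| Convex | $\mathrm{loc}$ | $\operatorname{polylog}N$ | $2^{\Omega(n)}$ |
| Continuous | $\mathrm{fat}$ | $\operatorname{polylog}N$ | $\operatorname{poly}(n)$ |

### 7.1 Sharp Boundaries in the Plane

Let the states be points in the plane, and let $\mathcal V$ consist of the indicators of half-planes.

**Proposition 7.1.** *For every such state set, $\mathrm{loc}_\varepsilon(\mathcal V)=O(\varepsilon^{-2})$. For infinitely many $N$, some state set has $\mathrm{lin}_{1/4}(\mathcal V)\ge N^{\Omega(1)}$.*

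So even convex regression does not require a linear value function.

### 7.2 Neural Networks

Let $\mathcal S=\{0,1\}^n$ with $n\ge2$. Let $\mathcal V$ consist of the networks with one hidden layer of $n$ ReLU units, parameters in $[-n,n]$, and output clipped to $[0,1]$.

**Proposition 7.2.** *This class has an $\varepsilon$-accurate continuous model of size $O(\varepsilon^{-4}n^4\ln(n/\varepsilon))$. Every $1/4$-accurate equilibrium model for it has size at least $2^{n/2}/13-1$.*

## 8 Conclusion

We characterized the size of three kinds of deterministic model. Expectation models need a linear class of value functions, convex models need a locally linear class, and continuous models need only a class of small fat-shattering dimension. For neural value functions, the obstacle to a small deterministic model is therefore the optimization of its loss.

Several matters remain open. Our constructions manipulate vectors of length $N$, the loss in Theorem 6.2 can be very badly conditioned, and the polynomial exponents are not optimized. The lower bounds require accuracy for every next-state distribution, so they do not cover restricted families of environments, or random encodings that need only succeed for one environment at a time.

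## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.
- L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*, 2009.
- A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 2022.
- R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 1989.
- M. Dudík, S. Phillips and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.
- A. Farahmand, A. Barreto and D. Nikovski. Value-aware loss function for model-based reinforcement learning. *AISTATS*, 2017.
- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
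- J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. *NeurIPS*, 2021.
- T. Fissler and Y. Hoga. Backtesting systemic risk forecasts using multi-objective elicitability. *Journal of Business & Economic Statistics*, 2024.
- C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- H. Hatami, K. Hosseini and S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.
- K. Kudashkina, Y. Wan, A. Naik and R. Sutton. Planning with expectation models for control. arXiv:2104.08543, 2021.
- J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 1992.
- A. Rakhsha, M. Kemertas, M. Ghavamzadeh and A. Farahmand. Maximum entropy model correction in reinforcement learning. *ICLR*, 2024.
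- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- Y. Wan, Z. Abbas, A. White, M. White and R. Sutton. Planning with expectation models. *IJCAI*, 2019.

# Supplementary Materials

## 1 Proofs

**Proof of Proposition 4.1**

If $v$ is uniformly within $\varepsilon$ of $c+\mathbf w^\top\mathbf x$, take $\psi(\mathbf u,v)=c+\mathbf w^\top\mathbf u$.

Conversely, let $F$ be the space of functions affine in the features of an $\varepsilon$-accurate model. By duality, the uniform distance from any $v\notin F$ to $F$ is the maximum of $\langle z,v\rangle$ over $z\perp F$ with $\|z\|_1=1$. For such $z$, the doubled positive and negative parts $2z^+$ and $2z^-$ are distributions with the same output. For $v\in\mathcal V$, accuracy gives $\langle2z,v\rangle\le2\varepsilon$. **Q.E.D.**

**Proof of Theorem 5.1**

The loss $\ell_p(f)=-\langle p,\ln q_f\rangle$ is convex in $f$, with gradient $q_f-p$. Let $f$ minimize it over the compact convex set $\mathcal F$, and put $q=q_f$. Then
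$$\langle p-q,g-f\rangle\le0\qquad\text{for all }g\in\mathcal F.\tag{3}$$
We use the standard inequality $\|\sqrt a-\sqrt b\|^2\le\mathrm{KL}(a\|b)$ for distributions $a,b$.

*Step 1: the fit preserves backups.* Maximize over $g$ in (3). Since $f-\ln q$ is constant and $\ln q\le0$,
$$\beta\|p-q\|_{\mathcal V}\le\langle p-q,f\rangle=\langle p-q,\ln q\rangle\le-\langle q,\ln q\rangle\le\ln N.$$
Thus $\|p-q\|_{\mathcal V}\le\varepsilon/2$.

*Step 2: the fit is continuous.* Let $f',q'$ correspond to $p'$. Add (3) for $p$ with $g=f'$ to (3) for $p'$ with $g=f$. This gives
$$\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q)=\langle q-q',f-f'\rangle\le\langle p-p',f-f'\rangle\le2\beta\|p-p'\|_{\mathcal V}.$$
In particular $q(p)$ is unique, and
$$\bigl\|\sqrt{q(p)}-\sqrt{q(p')}\bigr\|^2\le\beta\|p-p'\|_{\mathcal V}.\tag{4}$$

*Step 3: the fits have a small cover.* We use Maurey's sampling argument. Any $f\in\mathcal F$ is the mean of a distribution on $\beta(\mathcal V\cup-\mathcal V)$. Let $\hat f$ be the average of $J=\lceil72\beta^2/\varepsilon^2\rceil$ independent draws from it. Hoeffding's lemma gives $\mathbb E\,e^{\hat f(s)-f(s)}\le e^{\beta^2/(2J)}$ for each $s$. Also,
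$$\mathrm{KL}(q_f\|q_{\hat f})=\ln\langle q_f,e^{\hat f-f}\rangle-\langle q_f,\hat f-f\rangle.$$
The last term has mean zero. By Jensen's inequality, the expected divergence is at most $\beta^2/(2J)\le(\varepsilon/12)^2$.

Let $Y$ be the set of vectors $\sqrt{q_{\hat f}}$ over all averages $\hat f$ of $J$ elements of $\beta(\mathcal V\cup-\mathcal V)$. Then $|Y|\le(2M)^J$, and every $\sqrt{q_f}$ with $f\in\mathcal F$ is within $\varepsilon/12$ of $Y$.

*Step 4: compression.* The Johnson–Lindenstrauss lemma gives $\Pi:Y\to\mathbb R^m$, with $m=O(J\ln(2M))$, such that
$$\tfrac12\|y-y'\|\le\|\Pi y-\Pi y'\|\le\|y-y'\|\qquad(y,y'\in Y).$$
This $m$ has the claimed order. Kirszbraun's theorem says that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extend $\Pi$ to a 1-Lipschitz map $\Phi:\mathbb R^N\to\mathbb R^m$, and extend $\Pi^{-1}$ to a 2-Lipschitz map $\Theta:\mathbb R^m\to\mathbb R^N$.

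Put $\Gamma(p)=\Phi(\sqrt{q(p)})$. Part 2 follows from (4). For $q=q(p)$, choose $y\in Y$ within $\varepsilon/12$ of $\sqrt q$. Since $\Theta(\Phi(y))=y$,
$$\|\Theta(\mathbf u)-\sqrt q\|\le2\|\mathbf u-\Gamma(p)\|+3\|\sqrt q-y\|\le2\|\mathbf u-\Gamma(p)\|+\varepsilon/4.\tag{5}$$

*Step 5: decoding.* Let $a$ be the projection of $\Theta(\mathbf u)$ onto the convex set $\{a\ge0:\|a\|\le1\}$. This set contains $\sqrt q$, so the bound (5) also holds for $a$. Define $\hat p(\mathbf u)$ by squaring the coordinates of $a$ and adding the missing mass $1-\|a\|^2$ to one fixed state.

The missing mass is at most $\|a^2-q\|_1$. Values lie in $[0,1]$, so by Cauchy–Schwarz,
$$\|\hat p(\mathbf u)-q\|_{\mathcal V}\le\tfrac12\|\hat p(\mathbf u)-q\|_1\le\|a^2-q\|_1\le2\|a-\sqrt q\|.$$
Combining this with (5) and Step 1 proves part 1. **Q.E.D.**

**Proof of Proposition 5.1**

Alon et al. [1997] proved that a $[0,1]$-valued class on $N$ points has a maximum-norm $\rho$-net whose size has logarithm $O((1+\mathrm{fat}_{\rho/4})\ln^2(N/\rho))$. Take $\rho=\varepsilon/4$, clip the net to $[0,1]$, and apply Theorem 5.1 to it with accuracy $\varepsilon/2$. This gives the upper bound.

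The lower bound follows the method of DeVore et al. [1989]. Let $d=\mathrm{fat}_{2\varepsilon}(\mathcal V)$ and suppose $m\le d-2$. The vectors $z$ supported on the $d$ shattered states, with sum zero and $\|z\|_1=2$, form a sphere of dimension $d-2$. The Borsuk–Ulam theorem, applied to $z\mapsto\Gamma(z^+)$, gives a $z$ with $\Gamma(z^+)=\Gamma(z^-)$. Accuracy then implies $|\langle z,v\rangle|\le2\varepsilon$ for all $v\in\mathcal V$.

Now choose $v$ and $v'$ realizing the sign pattern of $z$ and its opposite. They satisfy $\langle z,v-v'\rangle\ge8\varepsilon$, a contradiction. **Q.E.D.**

**Proof of Proposition 5.2**

The range of $L$ follows from (1), and continuity then follows from (4). If $f$ minimizes $\ell_p$ and $g\in\mathcal F$, then (3) and Pinsker's inequality give
$$\ell_p(g)-\ell_p(f)=\mathrm{KL}(q_f\|q_g)+\langle q_f-p,g-f\rangle\ge\|q_f-q_g\|_{\mathcal V}^2.$$
Taking $q_g=q_{\mathbf u}$ and using Step 1 of the proof of Theorem 5.1,
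$$\|q_{\mathbf u}-p\|_{\mathcal V}\le\varepsilon/2+\sqrt{\langle p,L(\mathbf u,\cdot)\rangle-\ell_p(f)}.$$
For $p'=\hat p'(\Gamma'(p))$, we have $|\ell_p-\ell_{p'}|\le\beta\|p-p'\|_{\mathcal V}\le\varepsilon^2$ on $\mathcal F$. A minimizer of $\ell_{p'}$ is therefore $2\varepsilon^2$-optimal for $\ell_p$. That is, $\ell_p(f)\ge\langle p,L(\Gamma'(p),\cdot)\rangle-2\varepsilon^2$. **Q.E.D.**

**Proof of Proposition 6.1**

Given $q$, take a target $\mathbf u$ and updates $\mathbf g(s')\in G(\mathbf u,s')$ with $\langle q,\mathbf g\rangle=0$. Put $\mathbf x_q=\mathbf g$. The same $\mathbf u$ is a target for every $p$ with $\langle p,\mathbf g\rangle=0$. Linear programming duality gives
$$\min\{\langle q,f\rangle:f\ge v,\ f\text{ affine in }\mathbf g\}=\max\{\langle p,v\rangle:p\in\Delta,\ \langle p,\mathbf g\rangle=0\}\le\psi(\mathbf u,v)+\varepsilon.$$
Let $f^+$ attain the minimum. The symmetric argument gives $f^-\le v$ with $\langle q,f^-\rangle\ge\psi(\mathbf u,v)-\varepsilon$. These satisfy (2). **Q.E.D.**

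**Lemma A.** *Let $q$ have full support, let $F$ be a space of functions of dimension at most $k$, and put $R=2k/\delta$. There are a set $K$ with $q(K)\ge1-\delta$ and features $x_1,\dots,x_k:\mathcal S\to[-1,1]$ with the following property. Every $f\in F$ with $\langle q,|f|\rangle\le2$ satisfies $|f|\le R$ on $K$, and $f1_K=\sum_ic_ix_i$ with $|c_i|\le R$.*

*Proof.* Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $(e_i)$ of $F$ for the norm $\langle q,|f|\rangle$, padded with zeros to length $k$. Put
$$K=\Bigl\{s:\sum_i|e_i(s)|\le k/\delta\Bigr\},\qquad x_i=\frac\delta k\,e_i1_K.$$
Markov's inequality gives $q(K)\ge1-\delta$. The coordinates of $f$ in the basis have absolute value at most 2, which gives the other claims. **Q.E.D.**

**Proof of Theorem 6.1**

Let $p$ be the true distribution. The guess $q$ always has full support. By Lemma A, each $h$ in step 4 satisfies
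$$0\le h\le R,\qquad\langle q,h\rangle\le\langle q,f\rangle+\delta\le3,$$
and its prediction has error at most $\tau(1+kR)\le\delta$.

If step 5 makes an update, then $\langle p-q,h\rangle\ge\delta$. Put $\lambda=\delta/(6R)$. Since $e^t\le1+t+t^2$ on $[0,1]$,
$$\ln\langle q,e^{\lambda h}\rangle\le\lambda\langle q,h\rangle+3R\lambda^2.$$
The update therefore decreases $\mathrm{KL}(p\|q)$ by
$$\lambda\langle p,h\rangle-\ln\langle q,e^{\lambda h}\rangle\ge\lambda\delta-3R\lambda^2=\frac{\delta^3}{24k}.$$
The divergence starts at no more than $\ln N$. Hence there are at most $1+24k\delta^{-3}\ln N$ stages, each with $k+1$ features.

At termination, $\langle p,h\rangle\le\langle q,h\rangle+3\delta\le\langle q,f\rangle+4\delta$ for every $f$ in step 4. Both $f^+$ and $1-f^-$ are non-negative and have $q$-mean at most $1+2\varepsilon\le2$. Their functions $h$ dominate $v$ and $1-v$, respectively. Thus
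$$\langle q,f^-\rangle-4\delta\le\langle p,v\rangle\le\langle q,f^+\rangle+4\delta.$$
By (2), the midpoint has error at most $\varepsilon+4\delta$. **Q.E.D.**

**Proof of Theorem 6.2**

Call a collection of backups *good for $p$* if all of them have error at most $\varepsilon+4\delta$.

*Step 1: a finite dictionary.* Fix all choices in Algorithm 1 as functions of the earlier predictions. Pad its runs with zero features to a common length $m_1=O(k^2\delta^{-3}\ln N)$.

For $q\in\Delta$, run it with the exact expectations under $q$, each rounded to the nearest multiple of $\tau$. Call the resulting features the *list of $q$*. If $p$ agrees with $q$ to within $\tau/2$ on the expectations of this list, then the same predictions have error at most $\tau$ for $p$. By Theorem 6.1, the backups of this run are good for $p$.

There are at most $(2/\tau+3)^{m_1}$ rounded runs. The set $\mathcal D$ of all features in all lists therefore has $\ln|\mathcal D|=O(m_1\ln(1/\tau))$.

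*Step 2: choosing lists continuously.* Apply Theorem 5.1 to $\{(1+x)/2:x\in\mathcal D\}$ with accuracy $\tau/32$. It gives a continuous map $\Gamma:\Delta\to\mathbb R^d$, with $d$ polynomial in $k$, $\ln N$ and $1/\delta$. Comparing both $q$ and $q'$ with $\hat p(\Gamma(q))$ shows that
$$\|\Gamma(q)-\Gamma(q')\|\le\tau/64\quad\Longrightarrow\quad|\langle q-q',x\rangle|\le\tau/4\ \text{ for all }x\in\mathcal D.\tag{6}$$

Take a grid of cubes in $\mathbb R^d$ with side $\ell=\tau/(64\sqrt d)$. For $j=0,\dots,d$, form grid $j$ by shifting it by $j\ell/(d+1)$ in every coordinate. Put $\rho=\ell/(2d+2)$, and let $\chi_j(z)$ be the distance from $z$ to the walls of grid $j$, divided by $\rho$ and capped at 1.

Each coordinate of $z$ is at distance less than $\rho$ from a wall of at most one grid. There are $d$ coordinates and $d+1$ grids, so some $j$ has $\chi_j(z)=1$.

For each open cube that meets $\Gamma(\Delta)$, choose a representative distribution mapped into it. Define $\mathbf y(q,s)\in[-1,1]^{m_2}$, with $m_2=(d+1)m_1$, in $d+1$ blocks. Block $j$ is $\chi_j(\Gamma(q))$ times the list of the representative of the grid-$j$ cube containing $\Gamma(q)$, evaluated at $s$. On the walls, the block is zero. Since $\chi_j$ vanishes there, $\mathbf y$ is continuous in $q$.

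Assign to $q$ the backups of the representative in the first grid with $\chi_j(\Gamma(q))=1$. By (6) and Step 1, these backups are good for $p$ whenever
$$\|\langle p-q,\mathbf y(q,\cdot)\rangle\|\le\tau/4.\tag{7}$$

*Step 3: a continuous cascade.* Put $T=\lceil512m_2\tau^{-2}\ln N\rceil$. For $\mathbf u=(\mathbf u_1,\dots,\mathbf u_T)\in[-2,2]^{m_2T}$, let $q_1$ be uniform and define
$$\mathbf y_t(s)=\mathbf y(q_t,s),\qquad\mathbf d_t=\mathbf u_t-\langle q_t,\mathbf y_t\rangle,\qquad q_{t+1}\propto q_t\exp(\mathbf d_t^\top\mathbf y_t/m_2).$$
Each $\mathbf y_t(s)$ is a continuous function of $\mathbf u_{<t}$. The backup function $\psi$ selects a $t$ minimizing $\|\mathbf d_t\|$ and returns the backups assigned to $q_t$. We claim that these are good for $p$ if
$$\|\mathbf u_t-\langle p,\mathbf y_t\rangle\|\le\tau/16\qquad\text{for all }t.\tag{8}$$

Put $\mathbf d_t^*=\langle p-q_t,\mathbf y_t\rangle$, so that (8) reads $\|\mathbf d_t-\mathbf d_t^*\|\le\tau/16$. The exponent in the update has absolute value at most $\|\mathbf d_t\|/\sqrt{m_2}$. Hoeffding's lemma gives
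$$\mathrm{KL}(p\|q_t)-\mathrm{KL}(p\|q_{t+1})\ge\frac{\mathbf d_t^\top\mathbf d_t^*-\|\mathbf d_t\|^2/2}{m_2}=\frac{\|\mathbf d_t^*\|^2-\|\mathbf d_t-\mathbf d_t^*\|^2}{2m_2}.$$
The left sides sum to at most $\ln N$. By the choice of $T$, the average of $\|\mathbf d_t^*\|^2$ is at most $2(\tau/16)^2$, so some $t$ has $\|\mathbf d_t^*\|\le\tau/8$. The selected $t$ then has $\|\mathbf d_t^*\|\le\tau/8+2(\tau/16)=\tau/4$. This is (7), which proves the claim.

*Step 4: one convex loss.* By the Weierstrass theorem, choose maps $\mathbf h_t(\mathbf u_{<t},s)$, polynomial in $\mathbf u_{<t}$, that are within Euclidean distance $\tau/32$ of $\mathbf y_t(s)$ throughout the closed cube. For a large constant $W$, define
$$L(\mathbf u,s)=\sum_{t=1}^TW^{-t}\,\|\mathbf u_t-\mathbf h_t(\mathbf u_{<t},s)\|^2.$$
The $\mathbf h_t$ and their first two derivatives are bounded on the cube. Below, $C$ denotes a constant independent of $W$, $\mathbf u$, $s$ and $p$.

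The second derivative of the $t$-th squared norm in direction $\mathbf z$ is
$$2\|\mathbf z_t-D\mathbf h_t\,\mathbf z_{<t}\|^2-2(\mathbf u_t-\mathbf h_t)^\top D^2\mathbf h_t[\mathbf z_{<t},\mathbf z_{<t}]\ge\|\mathbf z_t\|^2-C\|\mathbf z_{<t}\|^2.$$
The second derivative of $L$ is therefore at least
$$\Bigl(1-\frac C{W-1}\Bigr)\sum_tW^{-t}\|\mathbf z_t\|^2.$$
Thus $L(\cdot,s)$ is strictly convex for large $W$.

The gradient of the expected loss with respect to $\mathbf u_t$ is
$$W^{-t}\bigl(2(\mathbf u_t-\langle p,\mathbf h_t\rangle)+\mathbf e_t\bigr),\qquad\|\mathbf e_t\|\le\frac C{W-1},$$
where $\mathbf e_t$ collects the contributions of later stages. Take $W$ large enough that $\|\mathbf e_t\|\le\tau/16$.

The coordinates of $\mathbf h_t$ lie in $[-3/2,3/2]$. Each partial derivative is thus positive where its coordinate equals $2$ and negative where it equals $-2$. The unique minimizer over the closed cube is therefore interior, and the gradient vanishes there. This gives $\|\mathbf u_t-\langle p,\mathbf h_t\rangle\|\le\tau/32$, which implies (8). The size $m_2T$ is polynomial in $k$, $\ln N$ and $1/\delta$. **Q.E.D.**

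**Proof of Proposition 7.1**

We use the partition theorem of Matoušek [1992]. For an integer $1\le r\le n/2$, any $n$ points in the plane can be split into at most $r$ classes of $O(n/r)$ points each, so that for every line only $O(\sqrt r)$ classes have points strictly on both sides.

Take $r$ to be a sufficiently large multiple of $\varepsilon^{-2}$. If $N<2r$, use one feature per state. Otherwise, represent each of the finitely many $v\in\mathcal V$ by a line that avoids the states. Given $q$, replace each state $s$ by $\lfloor Nq(s)\rfloor+1$ distinct nearby copies, on the same side of all these lines as $s$. There are between $N$ and $2N$ copies.

Partition the copies, and let $x_i(s)$ be the fraction of the copies of $s$ that lie in class $i$. Then $\langle q,x_i\rangle$ is at most the size of class $i$ divided by $N$, which is $O(1/r)$. Let $f^-$ be the sum of the $x_i$ over classes contained in the half-plane, and $f^+$ the sum over classes that meet it. Then $f^-\le v\le f^+$ and $\langle q,f^+-f^-\rangle=O(r^{-1/2})$, which proves the first claim.

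For the second claim, Hatami et al. [2020] construct, for infinitely many $N$, an $N\times N$ sign matrix of sign-rank 3 and discrepancy $N^{-\Omega(1)}$. This means that its entries are $\operatorname{sign}(a_i^\top z_j)$ with $a_i,z_j\in\mathbb R^3$. It also means that, under some distribution on entries, its correlation with every rank-one matrix with entries in $[-1,1]$ is at most $N^{-c}$, for a constant $c>0$.

Negating columns preserves these properties. After a rotation, negations and rescaling, we may assume that every $z_j$ has third coordinate 1. The columns are then points in the plane, distinct after a small perturbation, and the rows are half-planes.

If $\mathrm{lin}_{1/4}(\mathcal V)=m$, this matrix is entrywise within $1/2$ of a matrix $Z$ of rank at most $m+1$. Its correlation with $Z$ is at least $1/2$. An Auerbach basis of the row space in the maximum norm writes $Z$ as a sum of at most $m+1$ rank-one matrices with entries bounded by $3/2$. Hence $1/2\le\frac32(m+1)N^{-c}$. **Q.E.D.**

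**Proof of Proposition 7.2**

The networks have $O(n^2)$ parameters, and their output is Lipschitz in these parameters with a constant polynomial in $n$. The class therefore has an $(\varepsilon/4)$-net of size $M$ with $\ln M=O(n^2\ln(n/\varepsilon))$. Theorem 5.1 gives the upper bound.

For the lower bound, note that for an integer $0\le t\le n$,
$$t\bmod2=\mathrm{ReLU}(t)+2\sum_{j=1}^{n-1}(-1)^j\,\mathrm{ReLU}(t-j).$$
So $\mathcal V$ contains the parity of every subset of the bits. Let $q$ be uniform and $k=\mathrm{loc}_{1/4}(\mathcal V)+1$. Apply Lemma A to $F_q$ with $\delta=1/6$.

For a parity $v$, put $\chi=2v-1$ and $f=f^++f^--1\in F_q$. Since $|f-\chi|\le f^+-f^-$, we have $\langle q,|f-\chi|\rangle\le1/2$ and $\langle q,|f|\rangle\le3/2$. Therefore
$$\langle q,\chi f1_K\rangle\ge\tfrac56-\tfrac12=\tfrac13,\qquad\langle q,f^21_K\rangle\le12k\cdot\tfrac32=18k.$$
In $L^2(q)$, the projection of $\chi$ onto $\{f1_K:f\in F_q\}$ thus has squared norm at least $1/(162k)$.

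The $2^n$ functions $\chi$ are orthonormal, so these squared norms sum to at most the dimension of the subspace, which is at most $k$. Hence $k^2\ge2^n/162$ and $k\ge2^{n/2}/13$. Proposition 6.1 completes the proof. **Q.E.D.**
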